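\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\usepackage[parfill]{parskip}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Error}{\mathsf{Error}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\piclip}{\pi_{\mathrm{clip}}}

\title{Cost-Optimal Active Evaluation\\ by Truncation and Cauchy--Schwarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evaluating an AI system on a budget means deciding how many examples to score with a cheap weak rater, and which of them to send on to an expensive strong rater. Angelopoulos, Eisenstein, Berant, Agarwal and Fisch found the policy that minimizes the error of the resulting unbiased estimate. Their proof uses one Lagrange multiplier per input and two rounds of case analysis. In this paper, we prove their theorem with two inequalities: we truncate the weak rater's conditional squared error at a suitable level, and then apply Cauchy--Schwarz. The argument takes no derivatives and does not need the input space to be discrete. It also shows that the optimal policy is unique, gives its error, and identifies its clipping threshold as the root of an increasing function, so that no grid search is needed.
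\end{abstract}

\section{Introduction}

Reliable judgments of a generative model's outputs are expensive, and cheap automatic judgments are often biased. Active evaluation uses both. A \emph{weak rater} scores every sampled example, a \emph{strong rater} scores a random subset, and inverse probability weighting removes the bias. Since both raters are paid from one budget, each strong rating reduces the number of examples that can be seen at all. The design problem is therefore to
\begin{align*}
\text{minimize}\quad & \text{the mean squared error, over the sample size and the query probabilities,}\\
\text{subject to}\quad & \text{an expected total cost of at most } B.
\end{align*}
The main theorem of Angelopoulos et al.~\cite[Proposition~2]{source} solves this problem. The best policy queries the strong rater with probability proportional to the weak rater's conditional root mean squared error, up to a threshold above which it always queries.

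The difficulty is that probabilities cannot exceed one. Which inputs reach this cap depends on the proportionality constant, and the best constant depends in turn on which inputs reach the cap. We avoid this circularity by truncating the weak rater's \emph{error} before optimizing. At the right truncation level, the unconstrained optimum already respects the cap, and the truncation does not change its objective value.

\paragraph{Related work.}
The estimator is that of active statistical inference~\cite{zrnic}, which builds on prediction-powered inference~\cite{ppi}. Dividing a budget between cheap and expensive measurements goes back to Neyman's double sampling~\cite{neyman}; see~\cite{gilbert} for a semiparametric treatment. Applying Cauchy--Schwarz to the product of cost and variance is the classical way to solve such problems without the cap~\cite{stuart,cochran}. When the sample size is fixed in advance, the clipped square-root rule is known to be optimal, also for continuous inputs~\cite[Theorem~1]{wang}. Recent variants appear in~\cite{brawand,gao,kluger}.

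The work closest to ours in method is that of Kahal\'e~\cite[Theorem~3.1]{kahale}, who minimizes a cost--variance product over finite decreasing sequences of probabilities, a type of problem studied by Rhee and Glynn~\cite{rhee}. He replaces a sequence of variances by its lower convex hull. The idea of lowering the variance terms until the Cauchy--Schwarz bound becomes attainable is already present there, and our truncation is the counterpart of his hull. Section~\ref{sec:compare} compares these routes. Our proof uses no result from any of the cited papers.

\paragraph{Contributions.}
Our main contribution is a short, self-contained proof of the optimal active policy (Proposition~\ref{prop:active}, proved in Appendix~\ref{app:proof-active}). The policy itself is due to~\cite{source}. What we add is the scalar equation~\eqref{eq:root} for its threshold, and the observation that this equation reduces global optimality to a pointwise bound followed by Cauchy--Schwarz. The same argument gives the best constant sampling rate (Proposition~\ref{prop:random}) and an explicit formula for the threshold (Corollary~\ref{cor:threshold}). It also gives the clipped policy for convex M-estimators, which~\cite{source} left to future work (Appendix~\ref{app:m}).

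\section{Cost-optimal annotation policies}

We first reduce the design problem to the minimization of a single functional. We then state the optimal random and active policies, numbered as in~\cite{source}.

\subsection{Basic notation}

Let $X$ be an input taking values in a measurable space $\cX$, and let $G$ and $H$ be its weak and strong ratings, both real-valued and square-integrable. The two ratings cost $c_g>0$ and $c_h>0$, and the target is $\theta^*=\E[H]$. Write
\[
r\triangleq \frac{c_g}{c_h},\qquad V\triangleq\Var(H),\qquad
u(x)\triangleq\E[(H-G)^2\mid X=x],\qquad U\triangleq u(X).
\]

A \emph{policy} is a measurable map $\pi:\cX\to[0,1]$ that is positive wherever $u$ is positive. Let $\overline\Pi$ be the set of policies. It contains the class $\Pi$ of maps into $(0,1]$ used in~\cite{source}, and equals $\Pi$ when $u$ has no zeros. We allow the value $0$ because the policy of~\cite{source} itself vanishes wherever $u$ does. We use the conventions $0/0=0$ and $0\cdot\infty=0$, and we abbreviate $\pi(X)$ to $\pi$ when it is used as a random variable.

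Given i.i.d.\ copies $(X_t,G_t,H_t)$ and conditionally independent query indicators $\xi_t\sim\mathrm{Bern}(\pi(X_t))$, the estimator is
\[
\hat\theta^\pi_T=\frac1T\sum_{t=1}^T\Delta_t,\qquad
\Delta_t=G_t+(H_t-G_t)\frac{\xi_t}{\pi(X_t)}.
\]
Its mean squared error (see Appendix~\ref{app:error}) and its expected cost are
\begin{equation}\label{eq:error}
\Error_T(\pi)=\frac1T\Big(V+\E\Big[U\Big(\frac1\pi-1\Big)\Big]\Big),
\qquad
\Cost_T(\pi)=Tc_h\big(r+\E[\pi]\big).
\end{equation}
As in~\cite{source}, the sample size is treated as a positive real number. For a budget $B>0$, the problem is
\begin{equation}\label{eq:problem}
\operatorname*{minimize}_{\pi\in\overline\Pi,\ T>0}\quad\Error_T(\pi)
\qquad\text{subject to}\qquad\Cost_T(\pi)\le B.
\end{equation}
For each $\pi$ it is optimal to spend the whole budget, so we take $T=B/(c_h(r+\E[\pi]))$. The error is then $c_hJ(\pi)/B$, where
\begin{equation}\label{eq:J}
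J(\pi)\triangleq\big(r+\E[\pi]\big)\Big(V+\E\Big[U\Big(\frac1\pi-1\Big)\Big]\Big).
\end{equation}
Thus a policy solves Problem~\eqref{eq:problem} exactly when it minimizes $J$. We assume $V>0$, except in Appendix~\ref{app:degenerate}, which covers a constant strong rating.

\subsection{Optimal random annotation}

A constant policy sees $U$ only through its mean $m\triangleq\E[(H-G)^2]$.

\begin{proposition}\label{prop:random}
Suppose that $m>0$. The constant policy that minimizes $J$ is
\[
\pi_{\mathrm{random}}=
\begin{cases}
\sqrt{rm/(V-m)}&\text{if }(1+r)m<V,\\
1&\text{otherwise.}
\end{cases}
\]
\end{proposition}

This needs no separate optimization. It is the next proposition with $U$ replaced by the constant $m$.

\subsection{Optimal active annotation}

For $\tau>0$, Angelopoulos et al.\ define
\begin{equation}\label{eq:gamma}
\gamma^*(\tau)=\min\Bigg(\sqrt{\frac{r+\P(U>\tau^2)}{\big(V-\E[U\ind{U\le\tau^2}]\big)_+}},\ \frac1\tau\Bigg)\in\Big(0,\frac1\tau\Big],
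\end{equation}
where the square root is $+\infty$ if its denominator vanishes. They give two expressions for the associated policy:
\begin{equation}\label{eq:clip}
\piclip(x;\tau)=\min\big(\gamma^*(\tau)\sqrt{u(x)},1\big)
\quad\text{or}\quad
\piclip(x;\tau)=
\begin{cases}
\gamma^*(\tau)\sqrt{u(x)}&\text{if }\sqrt{u(x)}\le\tau,\\
1&\text{otherwise.}
\end{cases}
\end{equation}
Both lie in $\overline\Pi$. They can differ when $\gamma^*(\tau)<1/\tau$, but everything below holds for either choice.

\begin{proposition}\label{prop:active}
The equation
\begin{equation}\label{eq:root}
r\tau^2+\E\big[\min(U,\tau^2)\big]=V
\end{equation}
has exactly one positive root $\tau_0$. Let $q(x)\triangleq\min\big(\sqrt{u(x)}/\tau_0,\,1\big)$.
\begin{enumerate}
\item[(i)] A policy $\pi$ solves Problem~\eqref{eq:problem} if and only if $\pi(X)=q(X)$ almost surely. The optimal error is $c_h\tau_0^2(r+\E[q])^2/B$.
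\item[(ii)] We have $\piclip(\cdot\,;\tau_0)=q$. The function
\begin{equation}\label{eq:tau}
\tau\mapsto\big(c_h\E[\piclip(X;\tau)]+c_g\big)
\Big(V+\E\big[U\big(\piclip(X;\tau)^{-1}-1\big)\big]\Big)
\end{equation}
attains its minimum over $\tau>0$ at $\tau_0$. For every minimizer $\tau^*$, the policy $\pi_{\mathrm{active}}=\piclip(\cdot\,;\tau^*)$ solves Problem~\eqref{eq:problem}.
\end{enumerate}
\end{proposition}

\begin{remark}
The last sentence of (ii) is Proposition~2 of~\cite{source}, without its assumptions that $\cX$ is discrete, that $c_h>c_g$, and that $\P(G=H)<1$. Appendix~\ref{app:degenerate} describes what happens in the smaller class $\Pi$ when $u$ has zeros.
\end{remark}

To see where~\eqref{eq:root} comes from, replace $U$ in $J$ by $M=\min(U,\tau^2)$. This can only lower $J$, because $1/\pi-1\ge0$. It leaves $J(\pi)$ unchanged if $\pi=1$ on the truncated inputs, since the weak rater's error is irrelevant on an input that is always checked. If we now ignore the cap and $V>\E[M]$, Cauchy--Schwarz gives the optimum $\sqrt{rM/(V-\E[M])}$. We want this to equal $1$ when $M=\tau^2$, and that requirement is~\eqref{eq:root}. With this level, the proof of optimality is the chain
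\[
J(\pi)\ \overset{\text{truncation}}{\ge}\
\tau_0^2\big(r+\E[\pi]\big)\Big(r+\E\Big[\frac{q^2}{\pi}\Big]\Big)
\ \overset{\text{Cauchy--Schwarz}}{\ge}\
\tau_0^2\big(r+\E[q]\big)^2=J(q).
\]

In~\cite[Remark~3]{source}, the threshold is found by a grid search over the non-convex function~\eqref{eq:tau}. Equation~\eqref{eq:root} has an increasing left side, so it can be solved by bisection. It can also be solved explicitly.

\begin{corollary}\label{cor:threshold}
The threshold satisfies
\[
\tau_0^2=\max_{s\in\R}\ \frac{V-\E[U\ind{U\le s}]}{r+\P(U>s)}.
\]
\end{corollary}

If $U$ takes $n$ values, there are only $n+1$ ratios to compare. One pass through the sorted values gives the exact threshold.

\begin{tcolorbox}[title=Takeaways: Optimal annotation by truncation,colback=blue!6!white,colframe=black]
Solve $(c_g/c_h)\tau^2+\E[\min(U,\tau^2)]=\Var(H)$, and query the strong rater with probability $\min(\sqrt{u(x)}/\tau,1)$. Truncating $U$ at $\tau^2$ makes no policy worse and leaves the error of this policy unchanged. By Cauchy--Schwarz, this policy is the best one after truncation, so it was also the best one before.
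\end{tcolorbox}

\section{Comparing routes to the optimal policy}\label{sec:compare}

The only earlier proof of the full statement that we know is the original one. Two other routes can be assembled from the literature, so we compare with all three.

\paragraph{Lagrange multipliers.}
The proof in~\cite[Appendix~C.2]{source} writes the policy as a vector, differentiates a Lagrangian, and separates interior from boundary coordinates by complementary slackness. This produces a family of policies with two parameters, $\gamma$ and $\tau$. A second optimization, with its own interior and boundary cases, eliminates $\gamma$. Our proof has neither stage. It compares one candidate directly with every policy, so the existence of an optimum needs no separate argument either.

\paragraph{Fixing the sampling rate first.}
When $u>0$, the fixed-rate theorem of~\cite{wang} reduces the problem to the family $\min(\sqrt u/\tau,1)$. After proving that theorem, one must still minimize $J$ along this family and reconcile the minimizer with~\eqref{eq:gamma}. In our proof the weak rater's cost is one extra coordinate in Cauchy--Schwarz, so a single inequality fixes both the shape of the policy and its scale.

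\paragraph{Convex hulls.}
Suppose that $\cX$ is finite, with errors $u_1\ge\dots\ge u_n>0$ and masses $w_1,\dots,w_n>0$. Restricted to policies that decrease in this order, $J$ is an instance of the objective in~\cite[Theorem~3.1]{kahale}. That theorem reads the optimum off the lower convex hull of the points
\[
(0,V)\qquad\text{and}\qquad\Big(r+\sum_{i\le k}w_i,\ \sum_{i>k}w_iu_i\Big),\quad 0\le k\le n.
\]
By Corollary~\ref{cor:threshold}, the first edge of this hull has slope $-\tau_0^2$. This route needs a proof of the hull theorem, a reduction to monotone policies, and a further argument for infinite $\cX$. The bound $U\ge\min(U,\tau_0^2)$ is pointwise and needs no ordering of the inputs, so it avoids all three.

\section{Conclusion}

Once the threshold is defined by~\eqref{eq:root}, the cost-optimal policy of~\cite{source} follows from one truncation and one application of Cauchy--Schwarz. Like the original theorem, the result concerns a fixed policy, an expected-cost budget and a real-valued sample size. It also takes $u$, the law of $U$ and $\Var(H)$ as known, and we have not studied the effect of estimating them.

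\begin{thebibliography}{99}
\small

\bibitem{source}
A.~N. Angelopoulos, J.~Eisenstein, J.~Berant, A.~Agarwal, and A.~Fisch.
Cost-optimal active AI model evaluation. arXiv:2506.07949, June 2025.

\bibitem{ppi}
A.~N. Angelopoulos, S.~Bates, C.~Fannjiang, M.~I. Jordan, and T.~Zrnic.
Prediction-powered inference. \emph{Science}, 382:669--674, 2023.

\bibitem{brawand}
N.~Brawand, N.~Leclerc, A.~Ngo, M.~Peterson, S.~Vishwanath, L.~Alhussein, and B.~Wellner.
Active multiple-prediction-powered inference. arXiv:2605.08429, 2026.

\bibitem{cochran}
W.~G. Cochran. \emph{Sampling Techniques}. Wiley, third edition, 1977.

\bibitem{gao}
H.~Gao, J.~Hu, P.~Liu, and W.~Zhou.
Anytime-valid empirical likelihood inference from LLM annotations with adaptive human auditing. arXiv:2611.15197, 2026.

\bibitem{gilbert}
P.~B. Gilbert, X.~Yu, and A.~Rotnitzky.
Optimal auxiliary-covariate-based two-phase sampling design for semiparametric efficient estimation of a mean or mean difference, with application to clinical trials. \emph{Statistics in Medicine}, 33(6):901--917, 2014.

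\bibitem{kahale}
N.~Kahal\'e.
Randomized dimension reduction for Monte Carlo simulations. arXiv:1708.07466, 2018 version.

\bibitem{kluger}
D.~M. Kluger and S.~Bates.
M-estimation under two-phase multiwave sampling with applications to prediction-powered inference. arXiv:2602.16933, 2026.

\bibitem{neyman}
J.~Neyman.
Contribution to the theory of sampling human populations. \emph{Journal of the American Statistical Association}, 33:101--116, 1938.

\bibitem{rhee}
C.-H. Rhee and P.~W. Glynn.
Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63(5):1026--1043, 2015.

\bibitem{stuart}
A.~Stuart.
A simple presentation of optimum sampling results. \emph{Journal of the Royal Statistical Society, Series B}, 16:239--241, 1954.

\bibitem{wang}
R.~Wang, Q.~Wang, and W.~Miao.
A maximin optimal approach for sampling designs in two-phase studies. arXiv:2312.10596, 2023.

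\bibitem{zrnic}
T.~Zrnic and E.~J. Cand\`es.
Active statistical inference. In \emph{International Conference on Machine Learning}, 2024.

\end{thebibliography}

\appendix

\section{Additional theoretical results}

\subsection{Derivation of the error}\label{app:error}

Write $\Delta=H+(H-G)(\xi/\pi-1)$. On the event $\pi(X)=0$ we have $U=0$, so $H=G$ almost surely there and the second term vanishes. Elsewhere, given $(X,G,H)$, the factor $\xi/\pi-1$ has mean $0$ and variance $1/\pi-1$. Hence $\E[\Delta]=\theta^*$ and
\[
\E\big[(\Delta-\theta^*)^2\mid X,G,H\big]=(H-\theta^*)^2+(H-G)^2\Big(\frac1\pi-1\Big).
\]
Taking expectations gives $\Var(\Delta)=V+\E[U(1/\pi-1)]$, which may be infinite. Averaging $T$ independent copies gives~\eqref{eq:error}.

\subsection{Degenerate cases}\label{app:degenerate}

The hypotheses of~\cite{source} allow two situations in which a minimum named in its statement may not be attained. We record what holds in each.

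\paragraph{Zeros of $u$.}
Let $V>0$. For $0<\varepsilon\le1$, the policy $q_\varepsilon=q+\varepsilon\ind{u=0}$ lies in $\Pi$. Passing from $q$ to $q_\varepsilon$ adds $\varepsilon\P(U=0)$ to the first factor of $J$ and leaves the second unchanged. Therefore $\inf_\Pi J=J(q)$. If $\P(U=0)=0$, then $q_\varepsilon$ equals $q$ almost surely and is optimal in $\Pi$. Otherwise, Proposition~\ref{prop:active}(i) shows that no policy in $\Pi$ attains the infimum, so the passage to $\overline\Pi$ is necessary.

\paragraph{A constant strong rating.}
Let $V=0$. Then $\pi\equiv1$ has zero error. Also $\gamma^*(\tau)=1/\tau$ for every $\tau>0$, so
\[
U\big(\piclip(X;\tau)^{-1}-1\big)=\sqrt U\big(\tau-\sqrt U\big)_+\le\tau^2.
\]
The infimum of~\eqref{eq:tau} is therefore $0$. Every minimizer $\tau^*$ gives a policy with zero error, so the last sentence of Proposition~\ref{prop:active}(ii) still holds. A minimizer exists exactly when $\P(0<U<\tau^2)=0$ for some $\tau>0$.

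\subsection{Extension to convex M-estimators}\label{app:m}

Let $\ell_\theta$ be a differentiable convex loss whose population risk has minimizer $\theta^*$ and invertible Hessian $W$ at $\theta^*$. Suppose that the vectors
\[
\tilde H=W^{-1}\nabla\ell_{\theta^*}(X,H),\qquad \tilde G=W^{-1}\nabla\ell_{\theta^*}(X,G)
\]
are square-integrable. The asymptotic error criterion of~\cite[Appendix~B.4]{source} is $\Tr(\Sigma^*)/T$, where $\Sigma^*$ is the covariance matrix of $\tilde G+(\tilde H-\tilde G)\xi/\pi$. It is minimized there without the constraint $\pi\le1$. Applying Appendix~\ref{app:error} to each coordinate and summing gives $\Tr(\Sigma^*)=V+\E[U(1/\pi-1)]$, now with
\[
V=\E\big\|\tilde H-\E[\tilde H]\big\|^2,\qquad
u(x)=\E\big[\|\tilde H-\tilde G\|^2\mid X=x\big].
\]
The proof of Proposition~\ref{prop:active} uses only the form~\eqref{eq:J} of the objective. So when $V>0$, the policy $q$ built from this $V$ and $u$ is optimal under the constraint $\pi\le1$.

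\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:random}}

\begin{proof}
On constant policies, $J$ is unchanged if $U$ is replaced by $m$. The proof of Proposition~\ref{prop:active} below uses only that $r,V>0$ and $U\ge0$, so it applies after this replacement. Its minimizer $q=\min(\sqrt m/\tau_0,1)$ is constant, and hence is the best constant policy. The increasing function $r\tau^2+\min(m,\tau^2)$ equals $(1+r)m$ at $\tau^2=m$. So $q<1$ exactly when $(1+r)m<V$, and in that case $\tau_0^2=(V-m)/r$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:active}}\label{app:proof-active}

\begin{proof}
The left side of~\eqref{eq:root} increases continuously and strictly from $0$ to $\infty$, so $\tau_0$ exists and is unique. Since $\tau_0^2q^2=\min(U,\tau_0^2)$, we have
\begin{equation}\label{eq:facts}
V=\tau_0^2\big(r+\E[q^2]\big)
\qquad\text{and}\qquad
U\ge\tau_0^2q^2,\ \text{ with equality wherever }q<1.
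\end{equation}

(i) Let $\pi$ be any policy. Substituting~\eqref{eq:facts} into~\eqref{eq:J} and using $1/\pi-1\ge0$ gives
\begin{align*}
J(\pi)
&\ge\tau_0^2\big(r+\E[\pi]\big)\Big(r+\E[q^2]+\E\Big[q^2\Big(\frac1\pi-1\Big)\Big]\Big)\\
&=\tau_0^2\big(r+\E[\pi]\big)\Big(r+\E\Big[\frac{q^2}{\pi}\Big]\Big)
\ \ge\ \tau_0^2\big(r+\E[q]\big)^2.
\end{align*}
The last step is Cauchy--Schwarz for the vectors $(\sqrt r,\sqrt\pi)$ and $(\sqrt r,q/\sqrt\pi)$ in $\R\oplus L^2$, and is trivial if $\E[q^2/\pi]=\infty$. For $\pi=q$ both inequalities are equalities, the first because at each input either $U=\tau_0^2q^2$ or $1/q-1=0$. So $q$ is optimal, with the stated error. Any optimal $\pi$ must make the two vectors proportional. They share the nonzero first coordinate $\sqrt r$, so they are then equal, and $\pi=q$ almost surely.

(ii) At $\tau=\tau_0$, equation~\eqref{eq:root} reads
\[
V-\E\big[U\ind{U\le\tau_0^2}\big]=\tau_0^2\big(r+\P(U>\tau_0^2)\big).
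\]
Hence $\gamma^*(\tau_0)=1/\tau_0$ by~\eqref{eq:gamma}, and both expressions in~\eqref{eq:clip} give $\piclip(\cdot\,;\tau_0)=q$. The function~\eqref{eq:tau} is $c_hJ(\piclip(\cdot\,;\tau))$, that is, $c_hJ$ restricted to a family of policies that contains the global minimizer $q$. It is therefore minimized at $\tau_0$, and every minimizer $\tau^*$ gives a global minimizer of $J$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:threshold}}

\begin{proof}
For every $s\in\R$ we have $\min(U,\tau_0^2)\le U\ind{U\le s}+\tau_0^2\ind{U>s}$, with equality when $s=\tau_0^2$. Taking expectations and using~\eqref{eq:root} gives
\[
V-\E[U\ind{U\le s}]\le\tau_0^2\big(r+\P(U>s)\big),
\]
again with equality when $s=\tau_0^2$.
\end{proof}

\end{document}
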